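# An all-or-nothing transition in deep and narrow Bayesian neural nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks (NNs) are well understood at infinite width and for linear activations, but it is not known how many samples a nonlinear network needs when its depth grows with the data. Here we answer this question for deep and narrow ReLU NNs with the usual independent Gaussian priors, in both regression and classification. A network with $L$ hidden layers has a sharp critical sample size $\lambda L/\Delta$. The exponent $\lambda$ is an explicit function of the width and the weight variance, and $\Delta$ is the Kullback–Leibler distance from the target to the best constant. Below this size, the posterior collapses to that constant. Above it, the posterior predicts any continuous target consistently, and the surplus depth costs only logarithmic factors. For width $n$ and He variance, $\lambda\sim 5/(8n)$, whereas for any smaller variance $\lambda$ is of order $n$. The width may be fixed or may grow like a small power of the depth and the sample size.

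## 1 Introduction

The best-known result on Bayesian NNs is that a Gaussian prior on the weights induces a Gaussian process when the width tends to infinity at fixed depth (Neal, 1996; Lee et al., 2018). This limit does not describe networks whose depth is large compared with their width and grows with the sample size. For linear activations, the joint effect of depth, width and data was determined by Li & Sompolinsky (2021) and Hanin & Zlokapa (2023). In Hanin & Zlokapa (2024), the authors treated nearly linear activations by a non-rigorous perturbative expansion. To our knowledge, no sharp result is available for ReLU NNs whose depth is comparable to the sample size.

The known statistical guarantees are upper bounds. Near-minimax posterior contraction was proved by Polson & Ročková (2018), Kong & Kim (2025) and Castillo & Egels (2025), at depths polylogarithmic in the sample size $N$. In Nagayasu & Watanabe (2023), the authors bounded the coefficient of $\log N$ in the free energy independently of the surplus depth, with the architecture fixed as $N\to\infty$. For noise-free labels, Buzaglo et al. (2024) and Madhow & Wang (2026) showed that a random interpolating network generalizes, with bounds that grow linearly in its depth. These arguments require the prior to give enough mass to the target, and they do not tell us whether a price for depth must really be paid. The evidence is mixed: depth helps in linear matrix factorization (Alexander et al., 2025), but it hurts in the experiments of Peleg & Hein (2024).

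It is known that very deep priors degenerate (Duvenaud et al., 2014; Dunlop et al., 2018). For ReLU NNs with symmetric weights and zero biases, Lu et al. (2018) showed that a fixed input survives $L$ layers of width $n$ with probability $(1-2^{-n})^L$. They also showed that gradient training of a dead network under the squared loss ends at the mean of the target. A posterior, however, can concentrate on an exponentially rare part of the prior, so degeneracy of the prior does not decide what is learned.

In this paper, we determine the sample complexity of deep and narrow Bayesian ReLU NNs, including its leading constant. We show that the prior pays a factor $e^{-\lambda L}$ for being appreciably non-constant, and that it pays the same factor for approximating any given non-constant target (Theorem 5). Consequently, the posterior passes directly from a constant to the target at a critical sample size (Theorems 6 and 7). Following Reeves et al. (2019), we call this an all-or-nothing transition. Just above the threshold, the usual prior-mass argument (Ghosal et al., 2000) can only certify an error of order one. We obtain nearly parametric rates for network targets and nearly minimax rates for Hölder targets (Corollary 8).

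## 2 Collapse and recovery of the posterior

In this section, we introduce the statistical model and illustrate the transition.

We observe $N$ independent pairs $(x_i,y_i)$, where $x_i$ has law $\mu$ on $\Omega=[0,1]^d$. Given $x_i$, the label has law $P_{f^*(x_i)}$. In regression, $P_\theta=\mathcal N(\theta,\sigma^2)$ with $\sigma>0$ known. In classification, $P_\theta$ is the Bernoulli law with mean $1/(1+e^{-\theta})$. In both cases the log-likelihood of a function $f$, relative to the target $f^*$, is

$$\ell(f)=\frac1{\sigma^2}\sum_{i=1}^N\big[y_i(f-f^*)(x_i)-\psi(f(x_i))+\psi(f^*(x_i))\big].$$

Here $\psi(\theta)=\theta^2/2$ in regression, while $\psi(\theta)=\log(1+e^\theta)$ and $\sigma=1$ in classification.

Let $\Pi_L$ be the prior of a network with $L$ hidden layers, defined in Section 3. For fixed $\beta\in(0,1]$, the posterior is

$$Z^{-1}e^{\beta\ell(f)}\,\Pi_L(df),\qquad Z=\int e^{\beta\ell}\,d\Pi_L .$$

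The choice $\beta=1$ is exact Bayesian inference, and $\beta<1$ gives a fractional posterior. We measure errors by

$$\operatorname{dist}(f,f^*)^2=\int\min\{1,|f-f^*|^2\}\,d\mu .$$

The target enters the threshold only through

$$\Delta=\min_\theta\int \mathrm{KL}(P_{f^*(x)}\,\|\,P_\theta)\,d\mu(x).$$

The minimizer $\theta^*$ satisfies $\psi'(\theta^*)=\mathbb E y$. In regression, $\theta^*$ is the mean of $f^*$ and $\Delta=\operatorname{Var}(f^*)/(2\sigma^2)$. In classification, $\Delta$ is the mutual information between the input and the label.

As an example, take regression with $f^*(x)=|x-\frac12|$, uniform inputs on $[0,1]$ and $\beta=1$. Two neurons represent this target exactly, and $\Delta=1/(96\sigma^2)$. For He variance and a large width $n$, the critical sample size is asymptotically $60\sigma^2L/n$. With slightly fewer samples, posterior draws converge uniformly to the constant $1/4$. With slightly more, they converge in measure to $|x-\frac12|$.

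## 3 Gaussian priors on ReLU nets

We consider a network with $L$ hidden layers of width $n$ and activation $\phi(t)=\max(t,0)$:

$$x^0=x,\qquad h^l=W^lx^{l-1}+b^l,\qquad x^l=\phi(h^l)\quad(1\le l\le L),\qquad f(x)=W^{L+1}x^L+b^{L+1}.$$

All parameters are independent centered Gaussians. The weights have variance $\sigma_w^2/\text{fan-in}$ and the biases have variance $\sigma_b^2$. The choice $\sigma_w^2=2$ is that of He et al. (2015). We write $\Pi_L$ for the law of the scalar function $f$.

Suppose that we multiply a unit vector by a hidden weight matrix and keep each coordinate independently with probability $1/2$. The resulting length $R$ satisfies

$$R^2=\frac{\sigma_w^2}{n}\chi^2_\nu,\qquad \nu\sim\operatorname{Binomial}(n,1/2),\qquad \chi_0^2=0.$$

Its moments are

$$M(t)=\mathbb E[R^t;R>0]=2^{-n}\Big(\frac{2\sigma_w^2}{n}\Big)^{t/2}\sum_{j=1}^n\binom nj\frac{\Gamma((j+t)/2)}{\Gamma(j/2)},\qquad t\ge0.$$

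We define the *collapse exponent* and the *critical sample size* by

$$\lambda=-\log\min_{t\ge0}M(t),\qquad N_c=\frac{\lambda L}{\beta\Delta}.\tag{1}$$

The value $M(0)=1-2^{-n}$ is the survival probability per layer of Lu et al. (2018). Minimizing over $t$ also accounts for signals that survive but become exponentially small.

## 4 Theoretical analysis of the transition

We work under the following assumptions.

- **A1** The width satisfies $n\ge d+1$, and the variances satisfy $0<\sigma_w^2\le2$ and $\sigma_b>0$.
- **A2** The target $f^*$ is continuous on $\Omega$ and is not $\mu$-almost everywhere constant.
- **A3** Both $N$ and $L$ tend to infinity, and $n\le\min(N,L)^{c_0}$ for a sufficiently small constant $c_0>0$.

**Remark.** Constants $c,C,c_0,C_0$ depend only on $d,\sigma_w,\sigma_b,\sigma,\beta,\mu$ and $f^*$, and $c,C$ may change from line to line. Since $n\ge2$, a factor $n^C$ absorbs constants. Assumption A3 includes every fixed width. The norm $\|\cdot\|_\infty$ is taken over $\Omega$.

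**Lemma 1.** *With assumption A1, $M$ has a unique minimizer $p$, and*

$$n^{-C}\le p\le Cn,\qquad n^{-C}\le\lambda\le Cn.$$

*There is $p_0\in[n^{-C},1]$ with $M(p_0)\le1-n^{-C}$. Under the law $\mathbb Q$ obtained by reweighting with $R^p/M(p)$, the variable $\log R$ has mean zero, variance at least $n^{-C}$, and third absolute moment at most $n^C$.*

Next, we compare a ReLU network with a linear network whose neurons are switched off at random. Let $\Phi:\mathbb R^k\to\mathbb R^n$ be the map computed by $m$ hidden layers. A *pattern* $D=(D^1,\dots,D^m)$ is a sequence of diagonal matrices with entries in $\{0,1\}$. Replacing $\phi$ in layer $l$ by multiplication with $D^l$ gives affine preactivations $h_D^l$ and an affine map $\Phi_D(x)=A_Dx+v_D$.

Let $U_D$ be the set of inputs at which every coordinate of every $h_D^l$ is positive where $D^l$ has a one and negative where it has a zero. These sets are open, convex and disjoint, and $\Phi=\Phi_D$ on $U_D$. We write $\tilde{\mathbb P}$ and $\tilde{\mathbb E}$ when $D$ is uniformly random and independent of the parameters.

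**Lemma 2.** *Let $F_D\ge0$ be a fixed measurable function of $|v_D|$ and of the lengths of the columns of $A_D$. Then*

$$\mathbb E\sum_{D:\,U_D\ne\emptyset}F_D\le(nm+1)^k\,\tilde{\mathbb E}F_D.\tag{2}$$

*If $B$ is a fixed point or closed ball, then*

$$\mathbb E\sum_{D:\,B\subset U_D}F_D=\tilde{\mathbb E}\big[F_D;\ \text{no coordinate of any }h_D^l\text{ has a zero in }B\big].\tag{3}$$

**Remark.** At a single input, sign symmetry was used by Lu et al. (2018) to find the probability of a dead layer, and by Hanin & Nica (2020) to find the law of the Jacobian. To treat all inputs at once, we use the sign-averaging argument of Wendel (1962). A polynomial bound on the expected density of activation regions is due to Hanin & Rolnick (2019).

**Corollary 3.** *With assumption A1 and input dimension $d$, for all $m\ge1$, $t>0$ and $q\in(0,1]$,*

$$\mathbb E(\operatorname{Lip}\Phi)^t\le d\,n^{t/2}(nm+1)^dM(t)^m,\tag{4}$$

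$$\mathbb P\big(|\Phi(0)|+\operatorname{Lip}\Phi>(2/q)^{n^C}\big)\le q/2.\tag{5}$$

The next lemma shows that the exponential rate in Eq. 4 is attained by blocks that transmit a whole interval of values without distortion.

**Lemma 4.** *With assumption A1 and $L\ge n^C$, there is $\Lambda\in[1,L^{n^C}]$ with the following property. For input dimension $n$ and every $m\in[L/4,L]$, there is a deterministic $z_0\in[1,2]^n$ such that, with probability at least $e^{-\lambda L}L^{-n^C}$,*

$$\Phi(z)=\Phi(z_0)+A(z-z_0)\quad\text{whenever }|z-z_0|\le1/\Lambda,$$

*where $|Ae_1|\ge1$, $\|A\|\le\Lambda$ and $|\Phi(z_0)|\le\Lambda$.*

See Appendices A–D for the proofs. We can now estimate the prior from both sides. Let

$$q_T(\varepsilon)=\Pi_T(\|f-f^*\|_\infty\le\varepsilon)$$

be the mass that a network of depth $T$ and the same width gives to the target.

**Theorem 5.** *With assumptions A1 and A2, let $L\ge n^C$, $0<\varepsilon\le1/2$ and $1\le T\le L/2$. Then*

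$$\Pi_L(\operatorname{Lip}f>\varepsilon)\le\exp\big(-\lambda L+n^C\log(L/\varepsilon)\big),\tag{6}$$

$$\Pi_L(\|f-f^*\|_\infty\le2\varepsilon)\ge\exp\Big(-\lambda L-n^C\Big[\log^2\frac L\varepsilon+\log\frac1{q_T(\varepsilon)}\Big]\Big).\tag{7}$$

See Appendix E for the proof. The factor $e^{-\lambda L}$ is common to both bounds, so it cancels whenever the posterior compares two non-constant explanations of the data.

We call a sequence $\varepsilon=\varepsilon_N\to0$ *admissible* if, for a sufficiently large constant $C_0$ and all large $N$,

$$N\varepsilon^2\ge n^{C_0}\Big[\log^2(NL)+\min_{1\le T\le L/2}\log\frac1{q_T(\varepsilon)}\Big].\tag{8}$$

Up to logarithms and a power of the width, this is the usual prior-mass condition for the best shallower network. Let $\mathcal K=\{f:\operatorname{Lip}f\le1/N\}$ be the set of collapsed functions. Let $G=-\max_\theta\ell(\theta)$ be the log-likelihood gain of the target over the best constant, so that $G/N\to\Delta$ in probability.

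**Theorem 6.** *With assumptions A1–A3, let $\varepsilon$ be admissible. With probability tending to one,*

$$\log\frac{\Pi_L(\mathcal K^c\mid\mathrm{data})}{\Pi_L(\mathcal K\mid\mathrm{data})}=\beta G-\lambda L+O(N\varepsilon^2),\qquad -\log Z=\min\{\beta G,\lambda L\}+O(N\varepsilon^2).$$

We say that the posterior *concentrates* on a set if the posterior mass of that set tends to one in probability. Our main result is the following.

**Theorem 7.** *With assumptions A1–A3, fix $\tau\in(0,1)$.*

*(i) If $N\le(1-\tau)N_c$, the posterior concentrates on $\|f-\theta^*\|_\infty\le n^C\sqrt{\log N/N}$.*

*(ii) If $N\ge(1+\tau)N_c$, then an admissible sequence exists, and the following statements hold for every admissible $\varepsilon$.*

- *For $\beta<1$, the posterior concentrates on $\operatorname{dist}(f,f^*)\le C\varepsilon$.*
- *For $\beta=1$ in regression, it concentrates on $\operatorname{dist}(f,f^*)\le C\sqrt\varepsilon$.*
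- *For $\beta=1$ in either model, the average log-loss of the sequential Bayes predictor on the next $N$ samples exceeds that of $f^*$ by at most $C\varepsilon^2$, with probability tending to one.*

**Corollary 8.** *In Theorem 7(ii), one may take*

*(i) $\varepsilon=n^C\log N/\sqrt N$, if $f^*$ is a fixed ReLU network of width at most $n$;*

*(ii) $\varepsilon=n^C(\log N/N)^{s/(2s+d)}$, if $f^*$ is Hölder of order $s\in(0,1]$, $n\ge2d+1$ and $L\ge N^{d/(2s+d)}$.*

See Appendices F–H for the proofs. At fixed width, the second rate is the minimax rate up to a logarithm. The prior does not use $s$, and the rate persists up to the critical depth, which is proportional to $N$.

## 5 Designing deep and narrow Bayesian neural networks

In this section, we examine how the threshold depends on the design of the network.

### 5.1 Weight variance

**Proposition 9.** *If $\sigma_w^2=2$, then $\lambda=5/(8n)+O(n^{-3/2})$. If $\sigma_w^2<2$, then as $n\to\infty$,*

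$$\frac\lambda n\to I=\sup_{0<\kappa<1/(2\sigma_w^2)}\Big[\kappa-\log\frac{1+(1-2\kappa\sigma_w^2)^{-1/2}}2\Big]>0.$$

See Appendix I for the proof. With He variance, the critical sample size is therefore proportional to the ratio $L/n$. With any smaller variance, it is proportional to the number of neurons $nL$. Widening the network lowers the threshold in the first case and raises it in the second.

### 5.2 Depth and tempering

For a given data set, collapse is avoided when $L$ stays below $\beta N\Delta/\lambda$ by a constant factor. With He variance and large width, this depth is about $8\beta nN\Delta/5$. Below it, an unnecessarily large depth enters Eq. 8 only through a logarithm, so the depth needs no fine tuning. Tempering the likelihood reduces the critical depth by the factor $\beta$.

## 6 Conclusion

We have determined how many samples a deep and narrow Bayesian ReLU NN needs. We first compared the network with randomly masked linear networks (Lemma 2), and used this comparison to show that all non-constant continuous targets have the same exponential cost in depth (Lemma 4 and Theorem 5). It follows that the posterior collapses to the best constant until the likelihood pays this cost, and adapts to the best shallower network afterwards (Theorems 6 and 7, Corollary 8).

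Our analysis does not cover widths comparable to the depth or variances $\sigma_w^2>2$. For $\beta=1$, the rate for individual draws in regression is weaker than the rate for predictions. For $\beta=1$ in classification, we locate the transition and control the predictions, but we do not prove that individual draws converge above it.

## References

- Y. Alexander, Y. Slutzky, Y. Ran-Milo, and N. Cohen. Do neural networks need gradient descent to generalize? A theoretical study. *NeurIPS*, 2025.
- A. Bhattacharya, D. Pati, and Y. Yang. Bayesian fractional posteriors. *Annals of Statistics*, 2019.
- G. Buzaglo, I. Harel, M. S. Nacson, A. Brutzkus, N. Srebro, and D. Soudry. How uniform random weights induce non-uniform bias. *ICML*, 2024.
- I. Castillo and P. Egels. Posterior and variational inference for deep neural networks with heavy-tailed weights. *JMLR*, 2025.
- M. Dunlop, M. Girolami, A. Stuart, and A. Teckentrup. How deep are deep Gaussian processes? *JMLR*, 2018.
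- D. Duvenaud, O. Rippel, R. Adams, and Z. Ghahramani. Avoiding pathologies in very deep networks. *AISTATS*, 2014.
- S. Ghosal, J. K. Ghosh, and A. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 2000.
- B. Hanin and M. Nica. Products of many large random matrices and gradients in deep neural networks. *Communications in Mathematical Physics*, 2020.
- B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. *NeurIPS*, 2019.
- B. Hanin and M. Sellke. Approximating continuous functions by ReLU nets of minimal width. arXiv:1710.11278, 2017.
- B. Hanin and A. Zlokapa. Bayesian interpolation with deep linear networks. *PNAS*, 2023.
- B. Hanin and A. Zlokapa. Bayesian inference with deep weakly nonlinear networks. arXiv preprint, 2024.
- K. He, X. Zhang, S. Ren, and J. Sun. Delving deep into rectifiers. *ICCV*, 2015.
- I. Kong and Y. Kim. Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights. *JMLR*, 2025.
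- J. Lee, Y. Bahri, R. Novak, S. Schoenholz, J. Pennington, and J. Sohl-Dickstein. Deep neural networks as Gaussian processes. *ICLR*, 2018.
- Q. Li and H. Sompolinsky. Statistical mechanics of deep linear neural networks. *Physical Review X*, 2021.
- L. Lu, Y. Su, and G. E. Karniadakis. Collapse of deep and narrow neural nets. arXiv:1808.04947, 2018.
- S. Madhow and Y.-X. Wang. "Deep lifts": Neural networks can generalize even with the dumbest optimizer. arXiv:2610.23009, 2026.
- S. Nagayasu and S. Watanabe. Bayesian free energy of deep ReLU neural network in overparametrized cases. arXiv preprint, 2023.
- R. Neal. *Bayesian Learning for Neural Networks*. Springer, 1996.
- A. Peleg and M. Hein. Bias of stochastic gradient descent or the architecture. *ICML*, 2024.
- N. Polson and V. Ročková. Posterior concentration for sparse deep learning. *NeurIPS*, 2018.
- G. Reeves, J. Xu, and I. Zadik. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
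- L. Schwartz. On Bayes procedures. *Zeitschrift für Wahrscheinlichkeitstheorie*, 1965.
- F. Spitzer. A combinatorial lemma and its application to probability theory. *Transactions of the AMS*, 1956.
- J. G. Wendel. A problem in geometric probability. *Mathematica Scandinavica*, 1962.

## A Proof of Lemma 1

We use the following standard bounds, valid for real $k\ge1$:

$$\log k-\frac2k\le\mathbb E\log\chi_k^2\le\log k-\frac1k,\qquad\operatorname{Var}\log\chi_k^2\ge\frac2k,\qquad\mathbb E|\log\chi_k^2|^3\le Ck.$$

The function $M$ is strictly convex. Since $\sigma_w^2\le2$, $\log u\le u-1$ and $n\ge2$,

$$2M'(0)\le\mathbb E\Big[\frac{2\nu}n-1-\frac1\nu;\ \nu\ge1\Big]\le2^{-n}-\frac{1-2^{-n}}n\le-\frac1{4n}.$$

On $[0,1]$ we have $M''\le\mathbb E[(1+R)\log^2R;R>0]\le n^C$. Hence $M'\le-1/(16n)$ on $[0,p_0]$ for some $p_0\in[n^{-C},1]$. This gives the bound on $M(p_0)$ and the lower bounds on $p$ and $\lambda$.

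Reweighting by $R^t$ turns the conditional law $\chi^2_\nu$ into $\chi^2_{\nu+t}$. For $t\ge Cn$, the reweighted mean of $\log R$ is therefore positive, so $M'(t)>0$. Thus the minimizer exists and $p\le Cn$. The identity $M'(p)=0$ says that $\log R$ is centered under $\mathbb Q$. Its variance and third moment are bounded by conditioning on $\nu$ and using the bounds above. Finally, $M(p)\ge\mathbb P(R\ge1)\ge e^{-Cn}$. ∎

## B Proof of Lemma 2

Fix $D$. Let $S^1,\dots,S^m$ be diagonal sign matrices and let $S^0$ be the identity. The substitution

$$W^l\mapsto S^lW^lS^{l-1},\qquad b^l\mapsto S^lb^l$$

preserves the law of the parameters. Diagonal matrices commute, so it replaces $h_D^l$ by $S^lh_D^l$ and $\Phi_D$ by $S^m\Phi_D$. In particular, it does not change $F_D$.

Consider the $nm$ affine functions given by the coordinates of the original $h_D^l$. After the substitution, $U_D$ is the set on which these functions have a prescribed vector of strict signs. As $S$ varies, each of the $2^{nm}$ sign vectors is prescribed exactly once. At most $\sum_{j\le k}\binom{nm}j\le(nm+1)^k$ of them are realized in $\mathbb R^k$. Averaging over $S$ gives

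$$\mathbb E[F_D;U_D\ne\emptyset]\le2^{-nm}(nm+1)^k\,\mathbb EF_D.$$

Similarly, exactly one choice of $S$ gives $B\subset U_D$ if none of the functions has a zero in $B$, and no choice does otherwise. Summing over $D$ proves Eqs. 2 and 3. ∎

## C Proof of Corollary 3

Under $\tilde{\mathbb P}$, rotation invariance shows that each column of $A_D$ has length distributed as $\sqrt{n/k}\,R_1\cdots R_m$, where the $R_l$ are independent copies of $R$. Moreover,

$$v_D=\sum_{s=1}^mv_s,\qquad v_s=D^mW^m\cdots D^{s+1}W^{s+1}D^sb^s.\tag{9}$$

Given the first $s$ layers, $|v_s|$ is distributed as $|D^sb^s|R_{s+1}\cdots R_m$.

The biases have densities, so every fixed input lies almost surely in some $U_D$. Hence the closures of the nonempty $U_D$ cover the input space, and $\operatorname{Lip}\Phi\le\max_{U_D\ne\emptyset}\|A_D\|$. Eq. 4 follows from Eq. 2 and the inequality $\|A_D\|^t\le d^{t/2}\sum_j|A_De_j|^t$.

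Using Eq. 3 with $B=\{0\}$, Eq. 9 and $p_0\le1$, we obtain

$$\mathbb E(|\Phi(0)|+\operatorname{Lip}\Phi)^{p_0}\le n^C\Big[\sum_{j\ge0}M(p_0)^j+m^dM(p_0)^m\Big]\le n^C,$$

uniformly in $m$. Markov's inequality and $p_0\ge n^{-C}$ give Eq. 5. ∎

## D Proof of Lemma 4

We proceed in three steps, the first two under $\tilde{\mathbb P}$.

**i) The signal survives.** The sequence $X_s=\log|D^sW^s\cdots D^1W^1e_1|$ is a random walk with steps distributed as $\log R$. Let $\omega^2$ and $\gamma$ be the variance and the third absolute moment of a step under $\mathbb Q$, and put $K=15\gamma/\omega^2\le n^C$. Since $L\ge n^C$, we may assume $K\le\omega\sqrt m$. The Berry–Esseen theorem gives

$$\mathbb Q(0\le X_m\le K)\ge\frac K{5\omega\sqrt m}-\frac{2\gamma}{\omega^3\sqrt m}\ge m^{-1/2}.$$

If $X_m\ge0$, then the cyclic shift of the steps that starts after a minimal partial sum has only nonnegative partial sums (Spitzer, 1956). Therefore the event

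$$E=\{X_s\ge0\text{ for all }s\le m,\ X_m\le K\}$$

has $\mathbb Q(E)\ge m^{-3/2}$. Undoing the reweighting,

$$\tilde{\mathbb P}(E)=M(p)^m\,\mathbb E_{\mathbb Q}[e^{-pX_m};E]\ge M(p)^me^{-pK}m^{-3/2}.\tag{10}$$

**ii) The other coefficients are not too large.** By Markov's inequality, $\tilde{\mathbb P}(|A_De_j|>\Lambda_0)\le\Lambda_0^{-p}M(p)^m$. The bias $b^s$ is independent of $X_s$, so Eq. 9 gives

$$\tilde{\mathbb P}(X_s\ge0,\ |v_s|>\Lambda_0)\le\Lambda_0^{-p}\,\tilde{\mathbb E}\big[e^{pX_s}|v_s|^p\big]\le\Lambda_0^{-p}M(p)^m\,\mathbb E|b^s|^p.$$

By Lemma 1, $\mathbb E|b^s|^p\le e^{n^C}$ and $p\ge n^{-C}$. We can thus choose $\Lambda_0=L^{n^C}$ so that these $n+m$ probabilities sum to at most half of the right side of Eq. 10. It follows that the event

$$E'=\big\{|A_De_1|\ge1,\ \max_j|A_De_j|\le\Lambda_0,\ |v_D|\le L\Lambda_0\big\}$$

has $\tilde{\mathbb P}(E')\ge e^{-\lambda L}L^{-n^C}$.

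**iii) The pattern is constant on a ball.** Put $\Lambda=4n^2L\Lambda_0$. Almost surely, the zero set of each of the $nm$ preactivations is empty or a hyperplane. A uniform point of $[1,2]^n$ lies within $1/\Lambda$ of a given hyperplane with probability at most $2\sqrt n/\Lambda$. Hence the ball of radius $1/\Lambda$ around it misses all the zero sets with probability at least $1/2$.

By Fubini's theorem, there is a deterministic $z_0$ for which $E'$ holds and this ball misses all the zero sets, with $\tilde{\mathbb P}$-probability at least $\tilde{\mathbb P}(E')/2$. We now apply Eq. 3 with $F_D=1_{E'}$. The $U_D$ are disjoint, so the left side of Eq. 3 is the probability of an event. On this event $\Phi$ has all the stated properties. ∎

## E Proof of Theorem 5

We have $\operatorname{Lip}f\le|W^{L+1}|\operatorname{Lip}\Phi$, and the two factors are independent. Eq. 6 follows from Eq. 4 with $t=p\le Cn$ and Markov's inequality.

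To prove Eq. 7, we compute the target in the first layers, transmit it through the middle layers, and rescale it in the last layers. Write $q=q_T(\varepsilon)$, which we may assume is positive. Take $\Lambda$ from Lemma 4, and put

$$H=\|f^*\|_\infty+1,\qquad\delta=\frac1{4H\Lambda},\qquad k=\lceil\log_2(\Lambda/\delta)\rceil,\qquad m=L-T-k-3.$$

Then $k\le n^C\log L$, and hence $m\ge L/4$. Suppose that values bounded by $C$ are prescribed for the parameters of one layer. The Gaussian densities near these values are at least $e^{-Cn}$. Thus all parameters of the layer lie within $\eta\le1/2$ of the prescribed values with probability at least

$$\exp(-n^C\log(1/\eta)).\tag{11}$$

**i) Layers $1,\dots,T+1$.** The first preactivation of layer $T+1$ has law $\Pi_T$. Shifting its bias by $H$ changes its law by a density whose second moment is at most $e^{H^2/\sigma_b^2}$. By the Cauchy–Schwarz inequality, this preactivation is uniformly within $\varepsilon$ of $f^*+H$ with probability at least $cq^2$, and then it is positive on $\Omega$. Write $u=x_1^{T+1}$. Using also Eq. 5, with probability at least $cq^2/2$ we have

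$$\|u-f^*-H\|_\infty\le\varepsilon,\qquad0<u\le2H,\qquad\sup_\Omega|x^{T+1}|\le\Gamma:=(2/q)^{n^C}.$$

**ii) Layer $T+2$.** Prescribe the weight matrix $\delta e_1e_1^\top$ and the bias $z_0$ from Lemma 4, with tolerance $\eta_1=\delta\varepsilon/(2n\Lambda(\Gamma+1))$. Then on $\Omega$,

$$x^{T+2}=z_0+\delta ue_1+w,\qquad|w|\le\frac{\delta\varepsilon}{2\Lambda}.$$

In particular, $|x^{T+2}-z_0|\le1/\Lambda$. By Eq. 11, this has probability at least $\exp(-n^C\log(L/(\varepsilon q)))$.

**iii) The next $m$ layers.** We require the event of Lemma 4, which is independent of the earlier layers. With $a=Ae_1$, the output of this block is $z=\Phi(z_0)+\delta ua+Aw$. Therefore the affine functional

$$J(z)=\frac{\langle a,z-\Phi(z_0)\rangle}{\delta|a|^2}$$

satisfies $|J(z)-u|\le\varepsilon/2$.

**iv) The last $k+1$ hidden layers and the output.** Condition on all earlier layers. Prescribe the preactivation $2^{-k}J$ for the first neuron of the next layer. Its parameters are bounded by one, since $2^{-k}/\delta\le1/\Lambda$. In each of the following $k$ layers, the first neuron doubles the previous first neuron. The output layer reads the first neuron and subtracts $H$. All other prescribed parameters are zero. The prescribed output $\phi(J)-H$ is within $3\varepsilon/2$ of $f^*$.

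Perturb these parameters by at most $\eta_2\le1/n$. Every weight matrix then has norm at most $3$, and every prescribed activation has norm at most $C\Lambda$. The output therefore changes by at most $C3^kn\Lambda\eta_2$. This is at most $\varepsilon/2$ for a choice of $\eta_2$ with $\log(1/\eta_2)\le n^C\log(L/\varepsilon)$. By Eq. 11, the conditional probability of this step is at least $\exp(-n^C\log^2(L/\varepsilon))$.

Multiplying the four probabilities proves Eq. 7. ∎

## F Proof of Theorem 6

Write $Z=Z_0+Z_1$ for the integrals of $e^{\beta\ell}$ over $\mathcal K$ and $\mathcal K^c$. All estimates below hold with probability tending to one.

**i) Collapsed functions.** The best constant $\hat\theta$ solves $\psi'(\hat\theta)=N^{-1}\sum_iy_i$. We have $|\hat\theta-\theta^*|\le\sqrt{\log N/N}$ and $N^{-1}\sum_i|y_i|\le C$.

Let $f\in\mathcal K$ and $r=|f(0)-\hat\theta|$. Since $|f(x_i)-f(0)|\le\sqrt d/N$ and $|\psi'(\theta)|\le1+|\theta|$, replacing $f$ by the constant $f(0)$ changes $\ell$ by at most $C(1+r)$. The function $\psi''$ is at most one and is bounded below on compact sets. Hence, for large $N$,

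$$-G-CNr^2-C\le\ell(f)\le-G-cN\min(r,r^2)+C.\tag{12}$$

By Eq. 5, the hidden map satisfies $|\Phi(0)|+\operatorname{Lip}\Phi\le\Gamma_0:=2^{n^C}$ with prior probability at least $1/2$. Require also that every output weight has absolute value at most $1/(nN\Gamma_0)$, and that the output bias is within $1/N$ of $\hat\theta$. This shows that $\Pi_L(\mathcal K,\ r\le2/N)\ge N^{-n^C}$. Consequently,

$$-\beta G-n^C\log N\le\log Z_0\le-\beta G+C.\tag{13}$$

**ii) Upper bound on $Z_1$.** For every fixed $f$ we have $\mathbb Ee^{\ell(f)}=1$, so $\mathbb Ee^{\beta\ell(f)}\le1$. Thus $\mathbb EZ_1\le\Pi_L(\mathcal K^c)$. Eq. 6 and Markov's inequality give

$$\log Z_1\le-\lambda L+n^C\log(NL).\tag{14}$$

Steps i and ii do not use admissibility.

**iii) Lower bound on $Z_1$.** Let $\mathcal B=\{\|f-f^*\|_\infty\le2\varepsilon\}$. By A2, $\mathcal B\subset\mathcal K^c$ for large $N$. Let $\bar u$ be the prior average of $f-f^*$ over $\mathcal B$, so that $|\bar u|\le2\varepsilon$. Jensen's inequality and $\psi''\le1$ give

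$$\log\frac{Z_1}{\Pi_L(\mathcal B)}\ge\frac\beta{\sigma^2}\sum_i\big(y_i-\psi'(f^*(x_i))\big)\bar u(x_i)-CN\varepsilon^2.$$

The sum is centered and has variance at most $CN\varepsilon^2$. Since $N\varepsilon^2\to\infty$, Chebyshev's inequality and Eqs. 7 and 8 yield

$$\log Z_1\ge-\lambda L-CN\varepsilon^2.\tag{15}$$

Both claims follow from Eqs. 13–15. ∎

## G Proof of Theorem 7

**i) Below the threshold.** With probability tending to one, $\beta G\le(1-\tau/2)\lambda L$. By Eqs. 13 and 14,

$$\log(Z_1/Z_0)\le-\tau\lambda L/2+n^C\log(NL).$$

Here $\lambda\ge n^{-C}$, $N\le CnL$ and $n\le L^{c_0}$, so the right side tends to $-\infty$. The posterior thus concentrates on $\mathcal K$. By Eqs. 12 and 13, the part of $\mathcal K$ where $r>n^C\sqrt{\log N/N}$ has vanishing posterior mass. This proves (i).

**ii) Existence of an admissible sequence.** Above the threshold, $L\le n^CN\le N^2$. Hanin & Sellke (2017) proved that ReLU networks of width $d+1$ and arbitrary depth are dense in $C([0,1]^d)$. For fixed $\varepsilon>0$, choose such a network within $\varepsilon/2$ of $f^*$. Let $T$ be its depth, and pad it with zeros to width $n$.

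Changing each parameter by at most $c_\varepsilon/n$ changes the output by at most $\varepsilon/2$. Hence $\log(1/q_T(\varepsilon))\le C_\varepsilon n^3$. By A3, Eq. 8 holds for this $\varepsilon$ once $N$ and $L$ are large. Letting $\varepsilon$ decrease sufficiently slowly gives an admissible sequence.

For any admissible sequence, Theorem 6 gives $\log(Z_1/Z_0)\ge cN$. It remains to bound the posterior mass of

$$\mathcal F_r=\{f\notin\mathcal K:\operatorname{dist}(f,f^*)>r\}.$$

**iii) Fractional posteriors.** We use the standard affinity bound (see Bhattacharya et al., 2019). With $u=f-f^*$,

$$\mathbb Ee^{\beta\ell(f)}=\Big(\int e^{-V/\sigma^2}d\mu\Big)^N,\qquad V=(1-\beta)\psi(f^*)+\beta\psi(f^*+u)-\psi(f^*+\beta u).$$

The derivative of $V$ in $u$ has the sign of $u$, and its size is at least $c|u|$ for $|u|\le1$. Thus $V\ge c\min(1,u^2)$, and $\mathbb Ee^{\beta\ell(f)}\le e^{-cNr^2}$ on $\mathcal F_r$. By Eqs. 6 and 8,

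$$\mathbb E\int_{\mathcal F_r}e^{\beta\ell}\,d\Pi_L\le\exp(-\lambda L+N\varepsilon^2-cNr^2).$$

Apply Markov's inequality and divide by the bound in Eq. 15. The factors $e^{-\lambda L}$ cancel, and the ratio tends to zero when $r$ is a sufficiently large multiple of $\varepsilon$.

**iv) The exact posterior in regression.** Following Schwartz (1965), we use a test. Let

$$\Psi=\frac1N\sum_i\exp\Big(-\frac{(y_i-f^*(x_i))^2}{2\sigma^2}\Big).$$

If the data are generated by $f$, then

$$\mathbb E_f\Psi=2^{-1/2}\int e^{-(f-f^*)^2/(4\sigma^2)}d\mu\le2^{-1/2}-c_1\operatorname{dist}(f,f^*)^2$$

for a constant $c_1>0$, and $\mathbb E_{f^*}\Psi=2^{-1/2}$. Let $\mathcal A=\{\Psi\ge2^{-1/2}-c_1r^2/2\}$. Hoeffding's inequality gives $\mathbb P(\mathcal A^c)\le e^{-cNr^4}$. For $f\in\mathcal F_r$, it also gives

$$\mathbb E[e^{\ell(f)};\mathcal A]=\mathbb P_f(\mathcal A)\le e^{-cNr^4}.$$

We conclude as in step iii, on the event $\mathcal A$, with $r$ a sufficiently large multiple of $\sqrt\varepsilon$.

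**v) Predictions.** Let $\beta=1$, and let $Z^{(j)}$ be the normalizing constant for the first $j$ samples. The ratio of the Bayes predictive density of $y_j$ to its true conditional density is $Z^{(j)}/Z^{(j-1)}$. The total excess log-loss on samples $N+1,\dots,2N$ is therefore $\log Z^{(N)}-\log Z^{(2N)}$. The same $\varepsilon$ is admissible for $2N$ samples, so by Theorem 6 both terms equal $-\lambda L+O(N\varepsilon^2)$. ∎

## H Proof of Corollary 8

Recall that $L\le N^2$ above the threshold.

**i)** Pad the target network with zeros to width $n$. Perturbing its parameters by at most $c\varepsilon/n$ changes its output by at most $\varepsilon$. Hence $\log(1/q_T(\varepsilon))\le n^C\log(1/\varepsilon)$ for its fixed depth $T$, and Eq. 8 holds.

**ii)** Let $h=(\log N/N)^{1/(2s+d)}$, and let $\{\xi_j\}$ be a grid in $\Omega$ of mesh at most $h$, with at most $Ch^{-d}$ points. Put $F=f^*+H$, with $H$ as in Appendix E. Let $K\ge1$ be a power of two of order $h^{s-1}$, with a sufficiently large implied constant. The Hölder condition shows that

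$$g(x)=K\max\Big\{0,\ \max_j\big(F(\xi_j)/K-\|x-\xi_j\|_1\big)\Big\}$$

satisfies $\|g-F\|_\infty\le Ch^s$.

We compute $g$ with $d$ neurons that carry $x$ and one neuron that carries the running maximum. Each grid point uses two layers. The first computes the $d$ values $\phi(x_i-\xi_{j,i})$, after which $\|x-\xi_j\|_1$ is an affine function of the neurons. The second computes the increment in the identity $\max(a,b)=a+\phi(b-a)$. Finally, $\log_2K$ doubling layers restore the factor $K$, and the output subtracts $H$. This network has width $2d+1$, depth $T\le Ch^{-d}\le L/2$, and parameters and activations bounded by $C$.

Taking a maximum is nonexpansive in the supremum norm, so the map from the activations of any layer to those of any later layer is $CK$-Lipschitz. Perturb the layers one at a time, from first to last, by at most $\eta$ in each parameter. By induction, all activations and the output change by at most $CKTn\eta$, as long as this quantity is at most one. Choosing $\eta=h^s/(CKTn)$ and using Eq. 11, we obtain

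$$\log\frac1{q_T(Ch^s)}\le n^Ch^{-d}\log N=n^CNh^{2s}.$$

Hence $\varepsilon=n^Ch^s$ is admissible. ∎

## I Proof of Proposition 9

Write $R^2=n^{-1}\sum_iY_i$ with $Y_i=\sigma_w^2\zeta_ig_i^2$, where the $\zeta_i$ are fair Bernoulli variables, the $g_i$ are standard Gaussians, and all are independent.

If $\sigma_w^2=2$, then $Y_i$ has mean one and variance five. Uniformly in $t\in[0,1]$ and $x\ge0$, the second-order Taylor expansion of $x^t1_{\{x>0\}}$ at one has error at most $C|x-1|^3$. Therefore

$$M(2t)=1-\frac{5t(1-t)}{2n}+O(n^{-3/2}).$$

For $t\ge1$, Jensen's inequality gives $M(2t)\ge1$. Minimizing over $t$ proves the first claim.

If $\sigma_w^2<2$, then $\mathbb EY_i<1$. Since $x\le e^{x-1}$, for every $\kappa>0$ we have

$$\mathbb P(R^2\ge1)\le e^{-\lambda}\le M(2\kappa n)\le\big(e^{-\kappa}\,\mathbb Ee^{\kappa Y_1}\big)^n.$$

The infimum of the right side over $\kappa$ is $e^{-nI}$, and $I>0$ because $\mathbb EY_1<1$. By Cramér's theorem, the left side equals $e^{-nI+o(n)}$. ∎
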